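# PATHOLOGIES OF MINIMUM DISTANCE ESTIMATORS AND KHINTCHINE'S INEQUALITY

Claude

*Autonomous unpublished manuscript*

We study minimum distance estimation at regular parametric models on the line, for distances that apply a rearrangement-invariant norm to a difference of distribution functions. If the norm fails Khintchine's inequality, then in every neighborhood of the model either some distribution has no unique projection, or no estimator of the projection obeys a common root-$n$ error bound. If the norm satisfies the inequality, an arbitrarily small change of norm makes the projection Lipschitz near any given member of the model. At $N(\theta,1)$, the worst-case error over a small neighborhood has an explicit positive limit for the Kolmogorov distance and an explicit slow rate for $L_p$, $1<p<2$. For $p=1$ and $2<p<\infty$ the estimator is inconsistent at nearby symmetric distributions.

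## 1. Introduction

Donoho and Liu (1988b) found that a minimum distance (MD) estimator can behave well at its model and badly next to it. Their Theorem 1 says that the minimum Kolmogorov distance estimator of normal location has unbounded asymptotic variance in every neighborhood of the model. The Cramér–von Mises estimator has no such defect. They attributed the difference to the unit ball, which is faceted in one case and Hilbertian in the other.

This paper finds the dividing line, up to equivalence of norms, in a class containing both examples. At any regular model, of any dimension, *a rearrangement-invariant norm is equivalent to one free of the pathology if and only if it satisfies Khintchine's inequality*. So the pathology extends to many smooth and strictly convex norms, while some norms arbitrarily close to $L_1$ escape it. For location models we also measure its severity. In particular, the worst-case error of the Kolmogorov estimator does not even tend to zero.

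The closest earlier work is that of Donoho and Liu. In approximation theory, Holmes and Kripke (1968) and Cline (1973) showed that best $L_p$ and uniform approximations need not satisfy a uniform Lipschitz condition. Bednarski, Clarke and Kolkiewicz (1991) and Kasy (2015) study uniformity of statistical expansions, and Park, Balakrishnan and Wasserman (2023) construct confidence sets for exact or approximate projections under misspecification. Our condition on the norm comes from Rodin and Semyonov (1975). We know of no earlier connection between it and MD estimation.

*Some notation.* The observations are i.i.d. with distribution function $G$ and empirical distribution function $G_n$. We write $\|\cdot\|$ for the (essential) supremum norm.

A *rearrangement-invariant (r.i.) norm* $N$ assigns values in $[0,\infty]$ to measurable functions on $(0,1)$. It is a norm where finite, depends only on the law of $|h|$, and satisfies $N(1)=1$. It also has the Fatou property: $0\le h_j\uparrow h$ implies $N(h_j)\uparrow N(h)$. For a random variable $X$, $N(X)$ is the norm of any function with the same law. Put

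$$\mu_N(G,F)=N\big((G-F)\circ F^{-1}\big).\tag{1.1}$$

The norms $L_\infty$ and $L_2$ give the Kolmogorov and Cramér–von Mises distances.

Let $Z$ be standard normal and $r_1,r_2,\dots$ independent random signs. By Rodin and Semyonov (1975), Khintchine's inequality $N(\sum a_ir_i)\le C(\sum a_i^2)^{1/2}$ holds exactly when $N(Z)<\infty$. We work with the latter condition.

A model $\{F_\theta\}$, indexed by an open subset of $\mathbb R^d$ containing $0$, is *regular* if the following hold.

- **(R1)** $F_\theta$ has a positive density $f_\theta(x)$ on $\mathbb R$, continuous in $(\theta,x)$, and $\|F_\theta-F_0\|\to0$ only if $\theta\to0$.
- **(R2)** Near $\theta=0$, $F_\theta(x)$ is twice continuously differentiable in $\theta$, with uniformly bounded first and second derivatives. The gradient $\dot F_\theta(x)$ is jointly continuous and has uniformly bounded variation in $x$.
- **(R3)** The function $v=\dot F_0\circ F_0^{-1}$ is absolutely continuous on $[0,1]$ and vanishes at the endpoints. The Fisher information $\int v'v'^{\top}$ is finite and nonsingular.

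Normal, logistic and Cauchy location and location-scale families are examples.

A *projection* of $G$ is a minimizer of $\theta\mapsto\mu_N(G,F_\theta)$, written $T(G)$ when unique. The MD estimate $\hat\theta_n$ is a measurably chosen projection of $G_n$, and is arbitrary if none exists. Let $\mathcal N_\varepsilon=\{G:\|G-F_0\|\le\varepsilon\}$. By Lemma 4.1, these sets and the $\mu_N$-balls about $F_0$ define the same neighborhoods.

Call $\mu_N$ *stable* if there are $\varepsilon>0$, $\alpha<1/2$, $C<\infty$ and estimators $\theta_n^*$ such that every $G\in\mathcal N_\varepsilon$ has a unique projection and

$$\liminf_n P_G\{|\theta_n^*-T(G)|\le C/\sqrt n\}\ge1-\alpha.\tag{1.2}$$

With $\theta_n^*=\hat\theta_n$, this is the property whose failure Donoho and Liu identify as the practical meaning of their examples. We allow any estimator.

## 2. Unstable distances

*Unbounded variance.* Our main negative result makes no assumption on the shape of the unit ball.

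**THEOREM 1.** *Let $N$ be an r.i. norm with $N(Z)=\infty$. Then $\mu_N$ is unstable at every regular model.*

Proofs are in Section 4. The theorem covers every r.i. norm equivalent to the supremum norm, including strictly convex ones. It also covers the Orlicz norms generated by $\exp(|x|^\nu)-1$, $\nu>2$, which are smooth and strictly convex on bounded functions.

The idea is that in a tail the model moves very little compared with the sampling noise. A stable norm therefore cannot let the tail dictate the fit. By rearrangement invariance, adding noise to the largest residuals can then cost no more than adding a fixed multiple of that noise to the others. Applied to a random walk, this yields Khintchine's inequality.

When the projection is locally well behaved, the instability takes the form found by Donoho and Liu.

**COROLLARY 1.** *In Theorem 1, suppose that on some $\mathcal N_\varepsilon$ the projection is unique, and is $\|\cdot\|$-Lipschitz near each $G$ outside the model. Then every neighborhood of $F_0$ contains distributions at which $\sqrt n(\hat\theta_n-T(G))$ is asymptotically normal with arbitrarily large covariance trace. The hypothesis holds for the Kolmogorov distance at every regular location model.*

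*Worst-case error.* Fix $0<\alpha<1/2$. When projections are unique on $\mathcal N_\varepsilon$, put

$$R_n=\inf\Big\{R:\sup_{G\in\mathcal N_\varepsilon}P_G\{|\hat\theta_n-T(G)|>R\}\le\alpha\Big\}.$$

Let $R_n^*$ be the infimum of the same quantity over all estimators. Unbounded asymptotic variance gives only $\sqrt nR_n\to\infty$. Much more is true.

**THEOREM 2.** *Use the Kolmogorov distance and a location model $F_\theta=F_0(\cdot-\theta)$, with $F_0$ continuous and strictly increasing. For $0<\varepsilon<1/2$, let $b=b(\varepsilon)>0$ solve $\|F_b-F_0\|=2\varepsilon$. Then*

$$R_n\to b,\qquad R_n^*\to b/2,$$

*and $R_n^*\ge b/2$ for every $n$. At $N(\theta,1)$, $b=2\Phi^{-1}(\tfrac12+\varepsilon)$.*

Thus the MD estimator is asymptotically as bad as the triangle inequality permits. Uniform convexity of the norm does not by itself restore the root-$n$ rate.

**THEOREM 3.** *Let the model be $N(\theta,1)$ and let $N$ be the $L_p$ norm, $1<p<2$. For each sufficiently small $\varepsilon$, projections are unique on $\mathcal N_\varepsilon$, and as $n\to\infty$ both $R_n$ and $R_n^*$ have the exact order*

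$$\rho_n=n^{-(p+1)/(p+4)}(\log n)^{-(p+2)/(2p+8)}.$$

*Moreover, $\mu_N$ is unstable.*

*Inconsistency.* The other finite $p\ne2$ fail at a single distribution. So does the Kuiper distance $\sup(G-F)+\sup(F-G)$, for which Donoho and Liu asserted unbounded variance.

**THEOREM 4.** *Let the model be $N(\theta,1)$. Let $\mu$ be the Kuiper distance, or (1.1) with the $L_p$ norm for $p=1$ or $2<p<\infty$. Every $\mathcal N_\varepsilon$ contains a $G$, symmetric about $0$, for which $0$ is a strict local maximum of $\mu(G,\Phi_\theta)$. This $G$ has no unique projection, and $\liminf|\hat\theta_n|>0$ almost surely. If ties are broken symmetrically, $\hat\theta_n$ converges in probability to no constant.*

## 3. Stable distances

The defects of $L_p$, $p<\infty$, can be removed by a small change of norm. So can those of every r.i. norm not covered by Theorem 1.

**THEOREM 5.** *Let $N$ be an r.i. norm with $N(Z)<\infty$, and let $0<\eta<1$. There is an r.i. norm $\tilde N$, with $(1-\eta)N\le\tilde N\le(1+\eta)N$, having the following property. For every regular model there are $\varepsilon>0$ and $C<\infty$ such that $\mu_{\tilde N}$-projections are unique on $\mathcal N_{2\varepsilon}$ and*

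$$|T(G)-T(H)|\le C\|G-H\|,\qquad G,H\in\mathcal N_{2\varepsilon}.\tag{3.1}$$

*Consequently, for all $n$ and $0<x\le\varepsilon\sqrt n$,*

$$\sup_{G\in\mathcal N_\varepsilon}P_G\{\sqrt n\,|\hat\theta_n-T(G)|>Cx\}\le2e^{-2x^2}.\tag{3.2}$$

The distributions here may have atoms. Since equivalent norms are finite on the same functions, Theorems 1 and 5 give the characterization announced above.

**COROLLARY 2.** *At any regular model, an r.i. norm $N$ is equivalent to an r.i. norm with a stable distance if and only if $N(Z)<\infty$.*

*Interpretation.* Khintchine's inequality says that $N$ is equivalent to a Hilbert norm on the span of independent signs. This much Hilbertian structure is necessary for stability, and after a small change of norm it is sufficient. Theorems 3 and 4 show that the change cannot be omitted. We do not classify individual stable norms, nor treat the Lévy, Prohorov, variation or Hellinger distances.

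## 4. Proofs

The positive constants $c,C$ may change from line to line. For bounded random variables, the Hardy–Littlewood–Pólya principle [Bennett and Sharpley (1988), Chapter 2, Theorem 4.6] states that

$$E(|X|-x)_+\le E(|Y|-x)_+\ \text{ for all }x\ge0\quad\Longrightarrow\quad N(X)\le N(Y).\tag{4.1}$$

Hence conditional expectation does not increase $N$, and $E|X|\le N(X)\le\|X\|$.

If $X_j\to X$ in law, the Fatou property applied to quantile functions gives $N(X)\le\liminf N(X_j)$. Furthermore,

$$X_j\to X\text{ in law},\quad\|X_j\|\le\|X\|<\infty\quad\Longrightarrow\quad N(X_j)\to N(X).\tag{4.2}$$

Indeed, $E(|X_j|-x)_+\to E(|X|-x)_+$ uniformly on $[0,\|X\|]$. For $\eta>0$, the continuous function $E(|X|+\eta-x)_+$ strictly exceeds the limit there. So (4.1) gives $N(X_j)\le N(X)+\eta$ for large $j$.

We also use the two-point argument of Le Cam (1973). If two sampling laws are at variation distance less than $1-2\alpha$, an event of probability at least $1-\alpha$ under the first meets every such event under the second. For samples from $G,H\in\mathcal N_\varepsilon$, this gives $R_n^*\ge|T(G)-T(H)|/2$.

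Let $C_0$ be the space of continuous functions on $[0,1]$ vanishing at both ends. For $k\in C_0$ put $G[k]=F_0+k\circ F_0$.

**PROOF OF THEOREM 1.** Suppose $\mu_N$ is stable. Lemma 4.3 gives $L,\varepsilon>0$ such that

$$|T(G[h+g])-T(G[h-g])|\le L\|g'\|_2\tag{4.3}$$

for all Lipschitz $h,g\in C_0$ with $\|h'\|+\|g'\|\le\varepsilon$. We deduce from (4.3) that $N(Z)<\infty$.

*Step 1: linearization.* Let $k\in C_0$ be Lipschitz. By Lemma 4.1 and (R2), as $\tau\downarrow0$,

$$\tau^{-1}\mu_N(G[\tau k],F_{\tau t})=N\big((k-t\cdot v)\circ(\mathrm{id}+\tau k)^{-1}\big)+O(\tau)\to N(k-t\cdot v),$$

locally uniformly in $t\in\mathbb R^d$. By Lemma 4.2, $T(G[\tau k])/\tau$ stays bounded. Apply (4.3) to $\tau h,\tau g$ and take a subsequential limit. We obtain

$$\text{minimizers }t_\pm\text{ of }t\mapsto N(h\pm g-t\cdot v)\text{ with }|t_+-t_-|\le L\|g'\|_2.\tag{4.4}$$

The coordinates of $v$ are linearly independent by (R3), so all such minimizers satisfy $c|t|\le N(t\cdot v)\le2N(h\pm g)$. By approximation, (4.4) therefore holds for every $h\in C_0$ and every absolutely continuous $g\in C_0$ with $g'\in L_2$.

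*Step 2: an inequality for $N$.* Let $u_0=\inf\{u:v(u)\ne0\}$ and $A=[0,u_0+\delta]$, where $u_0+\delta<1$. Choose $u_1\in A$ with $v(u_1)\ne0$ and set $\omega=v(u_1)/|v(u_1)|$. Let $g\in C_0$ equal $\omega\cdot v$ on $A$ and be linear off $A$. As $\delta\downarrow0$,

$$\|g'\|_2^2\le\int_{u_0}^{u_0+\delta}|v'|^2+\frac{|v(u_0+\delta)|^2}{1-u_0-\delta}\to0.$$

Fix $\delta$ so that $L\|g'\|_2\le1$. Since $v$ is continuous, the functional $w\mapsto\omega\cdot w$ vanishes on the kernel of the seminorm $w\mapsto\int_A|w\cdot v|$. Thus there is $c_0>0$ such that

$$\omega\cdot w\ge\tfrac12\quad\Longrightarrow\quad|A|^{-1}\int_A|w\cdot v|\ge c_0.\tag{4.5}$$

Take independent variables $U,r,Y_1,Y_2$, where $U$ is uniform on $(0,1)$, $r$ is a random sign, and $Y_1,Y_2\ge0$ have arbitrary finitely supported laws. Set $a=Y_1$ if $U\in A$ and $a=Y_2$ otherwise. Functions on $[0,1]$, including $1_A$, will be evaluated at $U$.

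There are $h_j\in C_0$ with $(U,h_j(U))\to(U,ra)$ in law, $|h_j|\le\|Y_1\|$ on $A$, and $|h_j|\le\|Y_2\|$ off $A$. To get them, use step functions of shrinking period with the laws of $rY_1$ and $rY_2$ on the two intervals, and make them continuous by changes on sets of vanishing measure. For every continuous $k$ we have $\|h_j+k\|\le\|ra+k\|$, so (4.2) gives $N(h_j+k)\to N(ra+k)$. Passing to the limit in (4.4), we find minimizers $t_\pm$ of $N(ra\pm g-t\cdot v)$ with $|t_+-t_-|\le1$.

Now $\omega\cdot(\omega-t_+)+\omega\cdot(\omega+t_-)\ge1$. So for one choice of sign, $w=\omega\mp t_\pm$ satisfies $\omega\cdot w\ge1/2$. For that sign, $|\pm g-t_\pm\cdot v|=|w\cdot v|$ on $A$.

We have $N(ra+k)=N(a+r|k|)$. By (4.1) this is nondecreasing in $|k|$, since for fixed $a,x$ the function $y\mapsto E_r(|a+ry|-x)_+$ is even and convex. We may therefore bound it below by setting $k=0$ off $A$ and then averaging $|k|$ over $A$; the latter operation is a conditional expectation. Using (4.5), and comparing $t_\pm$ with $\pm\omega$, we get

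$$N(a+c_0r1_A)\le N(ra\pm g-t_\pm\cdot v)\le N\big(ra\pm(g-\omega\cdot v)\big)\le N\big(a+\|g-\omega\cdot v\|\,r1_{A^c}\big).$$

Rescaling $a$ gives a constant $B\ge2$, independent of the laws of $Y_1,Y_2$, with $N(a+2r1_A)\le N(a+Br1_{A^c})$. As $a+r$ is the average of $a+2r1_A$ and $a+2r1_{A^c}$, it follows that

$$N(a+r)\le N(a+Br1_{A^c}).\tag{4.6}$$

*Step 3: the random walk.* Let $S_m=r_1+\dots+r_m$. Give $Y_1$ the law of the top fraction $|A|$ of the distribution of $|S_m|$, and $Y_2$ the law of the remainder, splitting an atom if necessary. Then $a$ has the law of $|S_m|$, and $|a+r|$ has the law of $|S_{m+1}|$. Chebyshev's inequality gives $Y_2\le\sqrt{m/|A|}$. Put $x_m=\sqrt{m/|A|}+B$.

For $x\ge0$, the function $y\mapsto(|y|-x)_+$ is 1-Lipschitz, and is affine on $[a-B,a+B]$ unless $|a-x|<B$. The atoms of $S_m$ have mass $O(m^{-1/2})$. Hence

$$E(|a+Br1_{A^c}|-x)_+-E(a-x)_+\le B\,P\{U\notin A,\ |a-x|<B\}\le Cm^{-1/2}1\{x\le x_m\}.$$

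On the other hand, for $\gamma>0$ and $x\le x_m$,

$$E(a+\gamma-x)_+-E(a-x)_+\ge\gamma P\{a\ge x_m\},$$

and $P\{a\ge x_m\}\to P\{|Z|\ge|A|^{-1/2}\}>0$. So for large $m$, (4.6) and (4.1) give

$$N(S_{m+1})\le N(a+C'm^{-1/2})\le N(S_m)+C'm^{-1/2}.$$

Summing, $N(S_m)=O(\sqrt m)$. As in Rodin and Semyonov's argument, the central limit theorem now gives $N(Z)\le\liminf N(S_m/\sqrt m)<\infty$. □

**LEMMA 4.1.** *Let $F,G$ be distribution functions, with $F$ continuous and strictly increasing. Let $z$ be the quantile function of $(F+G)/2$, and put $h(s)=2s-2F(z(s))$. Then $h\in C_0$ is 2-Lipschitz, and the functions*

$$h,\qquad G\circ F^{-1}-\mathrm{id},\qquad\mathrm{id}-F\circ G^{-1}$$

*have the same law on $(0,1)$. Also $\tfrac12\|G-F\|^2\le\mu_N(G,F)\le\|G-F\|$.*

**PROOF.** Put $x(s)=F(z(s))$ and $y(s)=2s-x(s)$. Then $G(z-)\le y\le G(z)$. Both $x$ and $y$ are nondecreasing with values in $[0,1]$, and $x+y=2s$. So they run continuously from $0$ to $1$, and $h=y-x$ is 2-Lipschitz.

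For continuous $\Psi$ we have $\int\Psi(h)\,dh=0$, and therefore

$$\int\Psi(h)\,ds=\int\Psi(h)\,dx=\int\Psi(h)\,dy.$$

Outside a countable set of $u$, $x(s)=u$ implies $y(s)=G(F^{-1}(u))$, and $y(s)=u$ implies $x(s)=F(G^{-1}(u))$. This proves equality of the laws. Finally, $\|h\|=\|G-F\|$, and a 2-Lipschitz $h\in C_0$ has $\int|h|\ge\|h\|^2/2$. □

**LEMMA 4.2.** *At a regular model, every $G$ close enough to $F_0$ has a projection, and all its projections satisfy $|\theta|\le C\|G-F_0\|$. If projections are unique on a small $\mathcal N_\varepsilon$, then $T$ is continuous there.*

**PROOF.** By (1.1), $|\mu_N(G,F_\theta)-\mu_N(H,F_\theta)|\le\|G-H\|$. So any $\theta$ that fits $G$ at least as well as $0$ does has $\mu_N(F_0,F_\theta)\le2\|G-F_0\|$.

By Lemma 4.1 and (R1), $\mu_N(F_0,F_\theta)$ is bounded away from zero outside each neighborhood of $0$. Near $0$ it equals $N(\theta\cdot v)+O(|\theta|^2)\ge c|\theta|$. Lemma 4.1 also shows that $\mu_N(G,F_\theta)$ is continuous in $\theta$ there. The assertions follow by compactness. □

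**LEMMA 4.3.** *At a regular model, stability implies (4.3).*

**PROOF.** Shrink $\varepsilon$ so that $\varepsilon\le1/2$ and Lemma 4.2 applies. Assume $g\ne0$. For $|t|\le1$, let $P_t$ denote sampling from $G[h+tg]$, and put $\vartheta(t)=T(G[h+tg])$. This function is continuous. Fix $\alpha'\in(\alpha,1/2)$. The sets

$$E_m=\big\{t:P_t\{|\theta_n^*-\vartheta(t)|\le C/\sqrt n\}\ge1-\alpha'\text{ for all }n\ge m\big\}$$

cover $[-1,1]$. They are closed, because for each $n$ the sampling law is continuous in variation.

The $\chi^2$ divergence between single observations at $s$ and $t$ is at most $2(t-s)^2\|g'\|_2^2$. Hence there is $c_1=c_1(\alpha')>0$ such that the $n$-sample laws are at variation distance less than $1-2\alpha'$ whenever $\sqrt n|t-s|\|g'\|_2\le c_1$. For distinct $s,t\in E_m$ sufficiently close, the largest such $n$ is at least $m$. The two-point argument then gives

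$$|\vartheta(t)-\vartheta(s)|\le2C/\sqrt n\le l|t-s|,\qquad l=4C\|g'\|_2/c_1.$$

Let $D$ be the closed set of points having no neighborhood on which $\vartheta$ is $l$-Lipschitz. If $D\ne\emptyset$, Baire's theorem gives an $m$ and an arbitrarily short, relatively open interval $J$ with $\emptyset\ne D\cap J\subset E_m$. Then $\vartheta$ is $l$-Lipschitz on $D\cap J$, and by continuity on the closure of each component of $J\setminus D$. Splitting any $[s,t]\subset J$ at its first and last points in $D$ shows that $\vartheta$ is $l$-Lipschitz on $J$, a contradiction. So $D$ is empty and $|\vartheta(1)-\vartheta(-1)|\le2l$. □

**PROOF OF COROLLARY 1.** Suppose all the covariance traces in question are at most $V$ on some small $\mathcal N_\varepsilon$, $\varepsilon\le1/2$. It suffices to derive (4.3) when $\|h'\|+\|g'\|\le\varepsilon/2$.

Let $\xi(u)=\eta\sum_j2^{-j}\xi_j\sin(j\pi u)$, with the $\xi_j$ independent and uniform on $[-1,1]$, and $\eta$ so small that $\|\xi'\|\le\varepsilon/2$. Put $k_t=h+\xi+tg$, $|t|\le1$. The $\xi$ for which some $G[k_t]$ belongs to the model lie in a Lipschitz image of a subset of $\mathbb R^{d+1}$. Conditioning on all but $d+2$ of the $\xi_j$ shows that they have probability zero.

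Consider the $k\in C_0$ for which $G[k]$ is a distribution function in $\mathcal N_\varepsilon$ outside the model. Cover them by countably many relatively open sets on which $k\mapsto T(G[k])$ is Lipschitz, and extend each restriction to a Lipschitz map $C_0\to\mathbb R^d$.

Aronszajn (1976) proved the following for a Lipschitz map from a separable Banach space to $\mathbb R^d$ and any sequence of directions with dense span. The points of Gâteaux nondifferentiability are covered by Borel sets, the $j$th of which is null on every line in the $j$th direction. By Fubini's theorem, all our extensions are Gâteaux differentiable at $k_t$ for almost every $(t,\xi)$. Being Lipschitz, they are Hadamard differentiable there.

At such a point, represent the derivative by a vector measure $\nu$. Replacing $G_n$ by a continuous version within $1/n$ changes $T$ by $O_P(1/n)$. Donsker's theorem and the delta method then give asymptotic normality. The covariance is that of $u\mapsto\nu([u,1])$ under the density $1+k_t'\ge1/2$. Since $\int g'=0$, Cauchy–Schwarz yields

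$$\Big|\frac{d}{dt}T(G[k_t])\Big|=\Big|\int\nu([u,1])g'(u)\,du\Big|\le\sqrt{2V}\,\|g'\|_2.$$

Integrating in $t$ and letting $\eta\to0$ gives (4.3).

For the last assertion, put $D^+(G,\theta)=\sup(G-F_\theta)$ and $D^-(G,\theta)=\sup(F_\theta-G)$. In a location model with $F_0$ continuous and strictly increasing, $D^+-D^-$ is strictly increasing in $\theta$, and its root is the unique Kolmogorov projection [Donoho and Liu (1988b), Lemma 4.1]. If $G$ is outside the model, both suprema are positive at $T(G)$. For $(H,\theta)$ near $(G,T(G))$ they can thus be restricted to a fixed compact set, on which $f_\theta\ge c$. So $D^+-D^-$ grows in $\theta$ at rate at least $2c$. It is 2-Lipschitz in $H$, so its root is locally Lipschitz. □

**PROOF OF THEOREM 2.** The function $\|F_\theta-F_0\|$ increases continuously and strictly from $0$ to $1$ on $[0,\infty)$, so $b(\cdot)$ is continuous.

The upper bounds use the triangle inequality as in Donoho and Liu (1988a). With probability tending to one uniformly on $\mathcal N_\varepsilon$, both $T(G)$ and $\hat\theta_n$ lie in the interval

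$$\{\theta:\|G_n-F_\theta\|\le\varepsilon+n^{-1/3}\}.$$

Its length is at most $b(\varepsilon+n^{-1/3})$. Thus $\limsup R_n\le b$. Using its midpoint as an estimator gives $\limsup R_n^*\le b/2$.

For the lower bounds, fix $0<\varepsilon'<\varepsilon$ and put $b'=b(\varepsilon')$ and $\bar F=(F_0+F_{b'})/2$. Then $\|\bar F-F_\theta\|\le\varepsilon'$ for $\theta\in[0,b']$. Take $0<\gamma<\min\{\varepsilon',(\varepsilon-\varepsilon')/3\}$, and $x_0>0$ so large that $F_0(-x_0)$ and $1-F_{b'}(x_0)$ are at most $\gamma$.

Given $\varepsilon_1,\varepsilon_2\in[\varepsilon-2\gamma,\varepsilon]$, form $G$ from $\bar F$ by moving its lower tail of mass $\varepsilon_1$ to $-x_0$ and its upper tail of mass $\varepsilon_2$ to $x_0$. To the right of $\bar F^{-1}(\varepsilon_1)$ we have $G-F_\theta\le\varepsilon'$. To its left, $G-F_\theta$ is largest at $-x_0$. Arguing likewise on the other side,

$$D^+(G,\theta)\in[\varepsilon_1-\gamma,\varepsilon_1],\quad D^-(G,\theta)\in[\varepsilon_2-\gamma,\varepsilon_2],\qquad0\le\theta\le b'.\tag{4.7}$$

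In particular $G\in\mathcal N_\varepsilon$.

Let $H_1$ and $H_2$ correspond to $(\varepsilon_1,\varepsilon_2)=(\varepsilon,\varepsilon-2\gamma)$ and $(\varepsilon-2\gamma,\varepsilon)$. Since $T$ is the root of $D^+-D^-$, (4.7) gives $T(H_1)<0$ and $T(H_2)>b'$. The $n$-sample laws are within $4n\gamma$ in variation. Taking $\gamma$ small gives $R_n^*\ge b'/2$ for every $n$.

Now take $\gamma=n^{-2}$, and let $K_1,K_2$ count the observations at $-x_0$ and $x_0$. With probability tending to one, (4.7) holds for $G_n$ with $K_i/n$ in place of $\varepsilon_i$. This is because $\|G_n-G\|\to0$ and $G_n$ is constant wherever $G$ is. Also $P\{K_1=K_2\}\to0$ by the central limit theorem.

If $K_1\ne K_2$, then $|K_1-K_2|/n>\gamma$, so $D^+-D^-$ has no root in $[0,b']$. Hence

$$P_{H_1}\{\hat\theta_n>b'\}+P_{H_2}\{\hat\theta_n<0\}\ge1-o(1)-4n\gamma.$$

For large $n$ one of the two terms exceeds $\alpha$, so $R_n\ge b'$. Let $\varepsilon'\uparrow\varepsilon$. □

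**PROOF OF THEOREM 3.** Put $\psi(x)=|x|^{p-1}\operatorname{sgn}x$. It satisfies

$$|\psi(x+y)-\psi(x)|\le\min\{2|y|^{p-1},\,C|x|^{p-2}|y|\}.\tag{4.8}$$

Let $w=\phi\circ\Phi^{-1}$, so that $w(u)\asymp u\sqrt{\log(1/u)}$ on $(0,1/2]$. With $\delta=(n^{2-p}\log^2n)^{-1/(p+4)}$, substitution gives

$$\rho_n\asymp\frac{\sqrt{\delta/n}}{w(\delta)}\asymp\delta\,w(\delta)\,(\delta/n)^{(p-1)/2}.\tag{4.9}$$

Every projection $\theta$ of $G$ solves

$$p\int\psi(G-\Phi_\theta)\phi_\theta^2\,dx=\int|G-\Phi_\theta|^p\phi_\theta'\,dx.$$

Suppose $G,H\in\mathcal N_\eta$ have projections $0$ and $t$. By Lemma 4.2, $|t|\le C\eta$. Write

$$h=G\circ\Phi^{-1}-\mathrm{id},\qquad g=(H-G)\circ\Phi^{-1},\qquad\Delta_t=\mathrm{id}-\Phi_t\circ\Phi^{-1}.$$

Subtract the equations for $G$ and $H$. The residuals are $O(\eta)$, and $\phi_\theta^2$ and $\phi_\theta'$ are Lipschitz in $\theta$ as elements of $L_1(dx)$. So

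$$\Big|\int_0^1[\psi(h+g+\Delta_t)-\psi(h)]\,w\Big|\le C\eta^{p-1}(|t|+\|g\|).\tag{4.10}$$

If $t\ge0$, then $\Delta_t\ge0$ and $\int\Delta_tw\ge ct$. The slope of $\psi$ is bounded below on bounded sets. Adding $\Delta_t$ in two halves therefore shows that the bracket in (4.10) is at least

$$c\Delta_t-|\psi(h+g)-\psi(h)|\,1\{|g|>\Delta_t/2\}.$$

The case $t\le0$ is symmetric. For small $\eta$ we conclude that

$$|t|\le C\|g\|+C\int_0^1|\psi(h+g)-\psi(h)|\,1\{|g|>|\Delta_t|/2\}\,w.\tag{4.11}$$

Translating $G\in\mathcal N_\varepsilon$ so that a given projection becomes $0$ leaves it in $\mathcal N_{C\varepsilon}$. Thus (4.11) with $H=G$ proves uniqueness.

*Upper bound.* After this translation take $H=G_n$, which lies in $\mathcal N_\eta$ with probability tending uniformly to one. We have $E\|g\|\le Cn^{-1/2}$. Put $\bar u=\min(u,1-u)$. For large $n$, if $|t|\ge\rho_n$ and $\bar u\ge\delta$, then $|\Delta_t|\ge\rho_nw/2$, since $\rho_n\sqrt{\log n}\to0$. On the event $|t|\ge\rho_n$, split the integral in (4.11) into three parts.

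(i) Where $|h|\ge\bar u$, (4.8) bounds it by $C\|g\|\int\bar u^{p-2}w\le C\|g\|$.

(ii) Where $|h|<\bar u<\delta$, the variable $ng(u)$ is centered binomial with variance at most $2n\bar u$. The integrand is at most $2|g|^{p-1}w$. The expected integral of this bound is at most $C\delta w(\delta)(\delta/n)^{(p-1)/2}$.

(iii) Where $|h|<\bar u$ and $\bar u\ge\delta$, the same variance bound and $n\delta\ge1$ give $Eg^6\le C(\bar u/n)^3$. The integrand is at most $Cg^6(\rho_nw)^{p-7}w$. Since $p-3<-1$, the expected integral of this bound is at most

$$Cn^{-3}\rho_n^{p-7}\int_\delta^{1/2}u^3w(u)^{p-6}\,du\le Cn^{-3}\rho_n^{p-7}\delta^4w(\delta)^{p-6}.$$

By (4.9), all three bounds have expectation $O(\rho_n)$, uniformly in $G$. Markov's inequality gives $R_n\le C\rho_n$.

*Lower bound.* Let $h(u)=\frac\varepsilon2[\min(u-3\delta,\frac12-u)]_+$ on $[0,\frac12]$, and $h(1-u)=-h(u)$. By symmetry and uniqueness, $T(G[h])=0$. Let $g$ be the symmetric tent on $[\delta,3\delta]$ of height $c_2\sqrt{\delta/n}$. Then $\|g'\|\to0$ and $\|g'\|_2^2=2c_2^2/n$. For small $c_2$ and large $n$, both $G[h]$ and $G[h+g]$ lie in $\mathcal N_\varepsilon$, and their $n$-sample laws are at variation distance less than $1-2\alpha$.

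Suppose that $t=T(G[h+g])$ satisfies $|t|\le\kappa\rho_n$, with $\kappa\le1$. By (4.8), the interval $I=[3\delta,1-3\delta]$ contributes at most $C|t|\int_I|h|^{p-2}\le C\kappa\rho_n$ in absolute value to the integral in (4.10). Off $I$ we have $h=0$ and $|\Delta_t|\le C\kappa\rho_nw(\delta)$. By (4.8) and (4.9), the contribution there is at least

$$\int g^{p-1}w-2\int_{I^c}|\Delta_t|^{p-1}w\ge(c-C\kappa^{p-1})\rho_n.$$

Since $\|g\|=o(\rho_n)$, this contradicts (4.10) for a small fixed $\kappa$ and all large $n$. Hence $|t|>\kappa\rho_n$ and $R_n\ge R_n^*\ge\kappa\rho_n/2$.

Finally, stability would give $|t|=O(n^{-1/2})=o(\rho_n)$, by (4.3) applied to $h+g/2$ and $g/2$. So $\mu_N$ is unstable. □

**PROOF OF THEOREM 4.** Assume $\varepsilon<1/2$. By Lemma 4.1, in the $L_p$ case

$$\mu(G,\Phi_\theta)^p=\int_0^1|u-\Phi(G^{-1}(u)-\theta)|^p\,du.$$

For $p>2$, form $G$ by moving the two tails of $\Phi$ of mass $\varepsilon$ to $\pm x_0$. With $J(y)=\int_0^\varepsilon|u-y|^pdu$, the integral is

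$$J(\Phi(-x_0-\theta))+J(\Phi(-x_0+\theta))+O(|\theta|^p).$$

At $\theta=0$ the sum of the first two terms has derivative zero and second derivative

$$2\phi(x_0)\big[x_0J'(\Phi(-x_0))+\phi(x_0)J''(\Phi(-x_0))\big].$$

This is negative for large $x_0$, because $J'(0)=-\varepsilon^p$. So $0$ is a strict local maximum.

For the same $G$, with $x_0$ large and $\theta$ small, the Kuiper distance equals $2\varepsilon-\Phi(-x_0-\theta)-\Phi(-x_0+\theta)$. This is even and strictly concave near $0$.

For $p=1$ we use the distribution from Donoho and Liu's Prohorov example, $G^{-1}(u)=\Phi^{-1}(u)+\varepsilon\operatorname{sgn}(u-\frac12)$. For $|\theta|<\varepsilon$ the distance is

$$\int_0^\infty[\Phi(x+\varepsilon-\theta)+\Phi(x+\varepsilon+\theta)-2\Phi(x)]\phi(x)\,dx,$$

which is again even and strictly concave.

In each case a unique projection would have to be $0$ by symmetry, so there is none. The sample criterion is within $2\|G_n-G\|$ of the population criterion, uniformly in $\theta$. So almost surely its minimizers eventually avoid a fixed neighborhood of $0$. With symmetric tie-breaking the law of $\hat\theta_n$ is symmetric, which excludes every other constant limit. □

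**PROOF OF THEOREM 5.** Take $\tilde N$ and $q=\tilde N^2$ from Lemma 4.4, and put $\Lambda_G(\theta)=\mu_{\tilde N}(G,F_\theta)^2$. By Lemma 4.1, $\Lambda_G(\theta)=q(k_\theta)$, where $k_\theta=\mathrm{id}-F_\theta\circ G^{-1}$ and $\|k_\theta\|=\|G-F_\theta\|$.

For a unit vector $w$, put $g=w\cdot\dot F_\theta\circ G^{-1}$. By (R2), $k_{\theta\pm tw}=k_\theta\mp tg+O(t^2)$ uniformly. Also $|q(k)-q(\bar k)|\le(\|k\|+\|\bar k\|)\|k-\bar k\|$. So (4.12) below gives

$$\Lambda_G(\theta+tw)+\Lambda_G(\theta-tw)-2\Lambda_G(\theta)\ge t^2\Big[c\Big(\int|g|^{1/2}\Big)^4-C(\|G-F_\theta\|+|t|)\Big].$$

Now $\int|g|^{1/2}\ge\|g\|^{-3/2}\int g^2$. By (R2) and integration by parts,

$$\int g^2=\int(w\cdot\dot F_\theta)^2\,dG\ge\int(w\cdot v)^2-C|\theta|-C\|G-F_0\|.$$

By (R3), $\Lambda_G$ is therefore strongly convex on a fixed small ball about $0$, uniformly for $G$ near $F_0$. For small $\varepsilon$, Lemma 4.2 puts all projections of $G\in\mathcal N_{2\varepsilon}$ in that ball, so they are unique. Strong convexity and Lemma 4.5 give

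$$c|T(G)-T(H)|^2\le(\Lambda_G-\Lambda_H)(T(H))-(\Lambda_G-\Lambda_H)(T(G))\le C\|G-H\|\,|T(G)-T(H)|.$$

This is (3.1). The inequality $P\{\sqrt n\|G_n-G\|>x\}\le2e^{-2x^2}$ of Massart (1990) then gives (3.2). □

**LEMMA 4.4.** *If $N(Z)<\infty$ and $0<\eta<1$, there is an r.i. norm $\tilde N$ between $(1-\eta)N$ and $(1+\eta)N$ such that $\tilde N(1_E)\to0$ as $|E|\to0$, and $q=\tilde N^2$ satisfies*

$$c\Big(\int|g|^{1/2}\Big)^4\le q(h+g)+q(h-g)-2q(h)\le K\|g\|^2\tag{4.12}$$

*for some $c,K>0$ and all bounded $h,g$.*

**PROOF.** We smooth by infimal convolution, a device going back to Moreau (1965). We then add an Orlicz norm equivalent to $L_1$, of the kind used by Lajara, Pallarés and Troyanski (2011). Until the last paragraph all functions are bounded.

Define

$$M(h)^2=\inf_{\lambda>0}\lambda\int e^{h^2/\lambda}.$$

The expression being minimized is jointly convex in $(h,\lambda)$. So $M^2$ is convex, even and 2-homogeneous, and $M^2\ge\int h^2$. Hence $M$ is a norm. Taking $\lambda=1/\log(1/|E|)$ shows that $M(1_E)\to0$ as $|E|\to0$.

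For $h\ne0$ the infimum is attained. At the optimum, $Y=h^2/\lambda$ satisfies $\int e^Y=\int Ye^Y=:m$. Jensen's inequality gives $m\log m\le m$, so $1\le m\le e$. This has two consequences.

First, $\lambda\le M(h)^2$, so $\int e^{h^2/M(h)^2}\le e$. Thus $|h|/M(h)$ is stochastically smaller than $C+|Z|$, and $N\le\kappa M$ with $\kappa=C+N(Z)<\infty$.

Second, $t\mapsto\lambda\int e^{(h+tg)^2/\lambda}$ majorizes $M(h+tg)^2$ and touches it at $t=0$. Its second derivative there is $\int(2+4Y)e^Yg^2\le6e\|g\|^2$. So the upper symmetric second derivative of $t\mapsto M(h+tg)^2$ is everywhere at most $6e\|g\|^2$; where $h+tg=0$, use $M(g)^2\le e\|g\|^2$. By Schwarz's criterion, $M(h+tg)^2-3e\|g\|^2t^2$ is concave. Thus $M^2$ satisfies the upper bound in (4.12).

For $\beta>0$ let

$$N_1(h)^2=\inf_k\{N(h-k)^2+\beta M(k)^2\}.$$

This is convex and 2-homogeneous, and Cauchy–Schwarz gives $(1+\kappa^2/\beta)^{-1/2}N\le N_1\le N$. Using $k\pm g$ as competitors at $h\pm g$ shows that $N_1^2$ satisfies the upper bound in (4.12). Replacing $k$ by $E(k\mid h)$ shows that $N_1(h)$ depends only on the law of $h$. Multiplying $h$ and $k$ by a function bounded by $1$ in absolute value shows that $N_1$ is monotone and invariant under changes of sign.

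Next let $N_0(h)$ be the Luxemburg norm defined by $\int(1+h^2/N_0(h)^2)^{1/2}=2$. Then $N_0(h)\le\int|h|\le N(h)$. Suppose $N_0(h)=1$, and put

$$y=\sqrt{1+h^2},\qquad D=\int\frac{h^2}y\in[1,2],\qquad\zeta=\frac1D\int\frac{hg}y.$$

Differentiating the defining equation twice gives

$$J:=\frac12\frac{d^2}{dt^2}N_0(h+tg)^2\Big|_{t=0}=\zeta^2+\frac1D\int\frac{(g-\zeta h)^2}{y^3}.$$

Since $|\zeta|\le\|g\|$, we have $J\le3\|g\|^2$. Since $h^2\le y^3$, we have $\int g^2y^{-3}\le4J$. Hölder's inequality then gives

$$\Big(\int|g|^{1/2}\Big)^4\le\Big(\int g^2y^{-3}\Big)\Big(\int y\Big)^3\le32J.$$

By homogeneity these bounds on $J$ hold at every $h\ne0$. On lines through $0$ the function $N_0^2$ is quadratic. Integrating along lines, $N_0^2$ satisfies both bounds in (4.12).

Let $\tilde N$ be $(N_1^2+N_0^2/\beta)^{1/2}$, normalized so that $\tilde N(1)=1$. It satisfies (4.12), and for large $\beta$ it lies between $(1-\eta)N$ and $(1+\eta)N$. Since $\tilde N\le CM$, we have $\tilde N(1_E)\to0$ as $|E|\to0$. So bounded monotone convergence implies convergence in $\tilde N$. The extension $\tilde N(h)=\sup_j\tilde N(\min(|h|,j))$ therefore has the Fatou property and is the required r.i. norm. □

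**LEMMA 4.5.** *For the norm of Lemma 4.4, a regular model, and any distribution functions $G,H$, the function $\Lambda_G-\Lambda_H$ is Lipschitz on a fixed ball about $0$, with constant $C\|G-H\|$.*

**PROOF.** The function $q$ is convex and continuous on $L_\infty$. By (4.12), a subgradient $\ell_h$ at $h$ satisfies

$$0\le q(h+g)-q(h)-\ell_h(g)\le K\|g\|^2.\tag{4.13}$$

It is thus the Fréchet derivative. Since $|\ell_h(1_E)|\le2\tilde N(h)\tilde N(1_E)\to0$ as $|E|\to0$, it is represented by an $L_1$ function, also written $\ell_h$. For $\|g\|=\|h-k\|$, (4.13) gives

$$\ell_k(g)\le q(k+g)-q(k)\le\ell_h(g)+4K\|h-k\|^2.$$

Hence

$$\|\ell_h-\ell_k\|_1\le4K\|h-k\|.\tag{4.14}$$

Let $h\in C_0$ be 2-Lipschitz, and regard $[0,1]$ as a circle. Rotations preserve $q$, so (4.14) gives $\|\ell_h(\cdot+t)-\ell_h\|_1\le8K|t|$. Thus $\ell_h$ has a version of total variation at most $8K$. Since $\|\ell_h\|_1\le4K$, this version is bounded by $12K$.

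Suppose first that $G,H$ have positive continuous densities. Let $z_G,h_G$ be the functions of Lemma 4.1 for the pair $(F_\theta,G)$, so that $\Lambda_G(\theta)=q(h_G)$. Put

$$W_G(s)=\int_{-\infty}^{z_G(s)}\dot F_\theta\,dG.$$

Implicit differentiation of $(G+F_\theta)(z_G(s))=2s$ gives

$$-\nabla_\theta h_G=\frac{2G'\dot F_\theta}{G'+f_\theta}\circ z_G=W_G',\qquad\|W_G'\|\le2\|\dot F_\theta\|.$$

By (4.13) and dominated convergence, $\nabla\Lambda_G=-\int\ell_{h_G}W_G'$.

We have $(H+F_\theta)(z_G)-(H+F_\theta)(z_H)=(H-G)(z_G)$. Since $H$ and $F_\theta$ are monotone,

$$|H(z_G)-H(z_H)|+|F_\theta(z_G)-F_\theta(z_H)|\le\|G-H\|.$$

So $\|h_G-h_H\|\le2\|G-H\|$. Also, by (R2) and integration by parts,

$$|W_G-W_H|\le\Big|\int_{-\infty}^{z_G}\dot F_\theta\,d(G-H)\Big|+\Big|\int_{z_H}^{z_G}\dot F_\theta\,dH\Big|\le C\|G-H\|.$$

Now write

$$\nabla\Lambda_H-\nabla\Lambda_G=\int(\ell_{h_G}-\ell_{h_H})W_G'+\int\ell_{h_H}(W_G-W_H)'.$$

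The first term is $O(\|G-H\|)$ by (4.14). So is the second, after integration by parts, because $\ell_{h_H}$ is bounded by $12K$ and has variation at most $8K$. The constants do not depend on the densities.

For general $G,H$, convolve both with a centered normal law whose variance tends to zero. This does not increase $\|G-H\|$. For fixed $\theta$ the functions $z_G,z_H$ converge pointwise, because $F_\theta$ is strictly increasing. The 2-Lipschitz functions $h_G,h_H$ then converge uniformly. Thus $\Lambda_G,\Lambda_H$ converge pointwise, and the Lipschitz bound passes to the limit. □
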